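\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\range}{\operatorname{\mathcal R}}
\newcommand{\tr}{\operatorname{tr}}

\title{\huge Steering a State Covariance on the Closed Cone:\\
Reachable Endpoints, Polynomial Controls, and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable time-invariant linear system with additive noise, it is
known that any two positive definite covariances can be joined by a smooth
solution of the controlled Lyapunov equation, with arbitrary endpoint jets
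of the control. We strengthen this theorem for the same class of systems,
assuming no relation between the noise and control channels. First, the
endpoints may be singular: a positive semidefinite target is reachable if
and only if it satisfies a rank condition of Kalman type. Second, the
covariance and the control can be taken polynomial in time. For
controllability index $\kappa$ and jets of order $r\geq0$, degree
$2(\kappa+r+1)$ suffices for definite endpoints, and degree $4\kappa+2r$
for semidefinite endpoints with locally feasible jets. Both bounds are sharp
for paths that are definite at intermediate times. Third, we determine the
least control energy up to a factor that depends only on the dimension and
on the product of the horizon and the spectral radius of the drift.
\end{abstract}

\section{Introduction}

Covariance control began with the assignment of stationary covariances
\cite{HotzSkelton}. Its finite-horizon form is due to Chen, Georgiou and
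Pavon \cite{PartI,PartII}, and concerns the system
\begin{equation}
  dx=Ax\,dt+Bu\,dt+Q^{1/2}dw,\qquad t\in[0,T],
  \label{eq:sde}
\end{equation}
where $w$ is a standard Wiener process. Throughout this paper
$A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $Q\succeq0$ are constant and
$(A,B)$ is controllable. The covariance $\Sigma$ of $x$ and the
cross-covariance $U$ of $x$ and $u$ obey
\begin{equation}
  \dot\Sigma=A\Sigma+\Sigma A\tp+BU\tp+UB\tp+Q.
  \label{eq:lyap}
\end{equation}
Conversely, while $\Sigma\succ0$, a solution of \eqref{eq:lyap} is realized
by the feedback $u=U\tp\Sigma^{-1}x$.

By \cite[Theorem~3]{PartII}, a smooth $U$ steers \eqref{eq:lyap} between any
$\Sigma_0,\Sigma_T\succ0$ within the open positive cone. The recent addendum
\cite{Addendum} completes the proof. It shows, for the canonical
single-input pair, that finitely many derivatives of $U$ may also be
prescribed at both ends. Abdelgalil and Georgiou \cite{AbdelgalilGeorgiou}
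obtain the noiseless case from the controllability of transition matrices.
For time-varying systems, Liu and Tsiotras
\cite{LiuTsiotrasAdditive,LiuTsiotras} characterize controllability on the
open cone. They find the reachable covariances exactly in discrete time,
and give an outer bound in continuous time. The definite covariances
reachable without noise are described in \cite{LiuZhangTsiotras}. Singular
endpoints are treated by Ciccone, Chen, Georgiou and Pavon \cite{Ciccone}
when $Q=BB\tp$, in which case every target is reachable. The minimum-energy
problem has closed-form solutions for $Q=BB\tp$ \cite{PartI} and for $Q=0$
\cite{CGPTransport}.

We treat all $Q\succeq0$ and all $\Sigma_0,\Sigma_T\succeq0$. Let
$\range(\cdot)$ denote the range, put
\[
  \cC_k:=\range([B,AB,\ldots,A^kB]),\qquad \cC_{-1}:=\{0\},
\]
and let $\kappa$ be the controllability index, the least integer with
$\cC_{\kappa-1}=\R^n$. We show (Theorem~\ref{thm:rank}) that $\Sigma_T$ can
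be reached from $\Sigma_0$ within the closed cone if and only if
\begin{equation}
  \range(A^jQ)\subset\range(\Sigma_T)+\cC_j,
  \qquad 0\leq j\leq\kappa-2.
  \label{eq:rank}
\end{equation}
When \eqref{eq:rank} holds, $\Sigma$ and $U$ can be polynomials of degree at
most $4\kappa-2$, with $\Sigma\succ0$ on $(0,T)$. When it fails, no adapted
input with integrable sample paths places $x(T)$ in $\range(\Sigma_T)$ with
positive probability.

Jets of $U$ of order $r\geq0$ can be matched as well
(Theorem~\ref{thm:poly}). For definite endpoints they are arbitrary, and
degree $2(\kappa+r+1)$ suffices. This contains
\cite[Proposition~1]{Addendum}. For semidefinite endpoints, it is enough
that each jet be feasible near its own endpoint, and degree $4\kappa+2r$
suffices. Both bounds are attained, by suitable data, for every controllable
pair.

We then quantify the steering. Theorem~\ref{thm:energy} bounds the least
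energy from above and below by one explicit expression, uniformly in
$B,Q,\Sigma_0,\Sigma_T$. Theorem~\ref{thm:rate} gives its order of growth
for targets $S+\epsilon I$ as $\epsilon\downarrow0$. When $S$ is
unreachable, it also shows that polynomials of degree $4\kappa-2$ achieve
the smallest possible order of $\sup\|U\|$.

Three devices are taken from \cite{PartII,Addendum}: Hermite interpolation
in canonical coordinates, positivity through successive Schur complements,
and separate treatment of the noise that enters shortly before $T$.

\subsection{Paths and removal of the drift}

A \emph{solution} on a closed interval is a pair $(\Sigma,U)$ with $\Sigma$
symmetric and continuous, such that in the interior $\Sigma$ is locally
absolutely continuous, $U$ is locally integrable, and \eqref{eq:lyap} holds
almost everywhere. It is \emph{homogeneous} if $Q$ is replaced by $0$.
A \emph{path} is a solution on $[0,T]$ with $\Sigma\succeq0$. It is
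\emph{strict} if $\Sigma\succ0$ on $(0,T)$. The \emph{degree} of a
polynomial path is the largest degree of an entry of $\Sigma$ or $U$.
A \emph{germ} at $0$, or at $T$, is a $C^\infty$ solution with
$\Sigma\succeq0$ on some $[0,\delta]$, or $[T-\delta,T]$, with $\delta>0$.

Put $b(s):=e^{sA}B$, $g(s):=e^{sA}Q^{1/2}$, and
\[
  W(\sigma):=\int_0^\sigma bb\tp ds,\qquad
  \Gamma(\sigma):=\int_0^\sigma gg\tp ds.
\]
Then $W(\sigma)\succ0$ for $\sigma>0$. In terms of the remaining time
$\sigma=T-t$, set
\[
  Z(\sigma):=e^{\sigma A}\Sigma(T-\sigma)e^{\sigma A\tp},\quad
  V(\sigma):=-e^{\sigma A}U(T-\sigma).
\]
With a prime for $d/d\sigma$, the steering problem becomes
\begin{equation}
\begin{gathered}
  Z'=bV\tp+Vb\tp-\Gamma',\\
  Z(0)=\Sigma_T,\qquad Z(T)=e^{TA}\Sigma_0e^{TA\tp}.
\end{gathered}
  \label{eq:Z}
\end{equation}
In particular, the solution with $\Sigma(T)=\Sigma_T$ and constant control
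$U=-\mu B/2$ is
\begin{equation}
  Z(\sigma)=\Sigma_T-\Gamma(\sigma)+\mu W(\sigma).
  \label{eq:constant}
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms,
and $\omega$ for any upper bound on $T$ times the spectral radius of $A$.
Unlabeled constants $C,c>0$ may change from line to line.

\section{The obstruction at a singular endpoint}

We first record some standard facts on short-time Gramians, cf.\
\cite{Seidman}, with the uniformity that we need.

\begin{lemma}
\label{lem:gram}
Let $X(\sigma)=\int_0^\sigma e^{sA}GG\tp e^{sA\tp}ds$, where $G$ has $n$
rows. For $\theta\in(0,1]$ there is $C_\theta\geq1$, depending only on
$n,\omega,\theta$, with the following property. If $0<\sigma\leq T$,
$s\in[0,\sigma]$, and $\mathcal I\subset[0,\sigma]$ is an interval of length
$\theta\sigma$, then
\begin{gather}
  X'(s)\preceq\frac{C_1}{\sigma}X(\sigma),\qquad
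  X(s)\preceq\frac{C_1s}{\sigma}X(\sigma),\label{eq:gram1}\\
  X(\sigma)\preceq C_\theta\int_{\mathcal I}X'(s)\,ds,\label{eq:gram2}\\
  \frac{X(\sigma)}{C_1}\preceq
  \sum_{j<n}\sigma^{2j+1}A^jG(A^jG)\tp\preceq C_1X(\sigma).
  \label{eq:gram3}
\end{gather}
\end{lemma}

\begin{proof}
For $\xi\in\R^n$ and a column $\gamma$ of $G$, the function
$f(z)=\xi\tp e^{z\sigma A}\gamma$ solves $\chi(d/dz)f=0$, where $\chi$ is
the characteristic polynomial of $\sigma A$. The coefficients of $\chi$ are
bounded in terms of $n$ and $\omega$. For $z_0\in[0,1-\theta]$, the
quantities
\[
  \max_{[0,1]}f^2,\qquad \int_{z_0}^{z_0+\theta}f^2dz,\qquad
  \sum_{j<n}f^{(j)}(0)^2
\]
are positive for every nonzero solution. They depend continuously on $\chi$,
$z_0$ and the initial data. By homogeneity and compactness, they are
uniformly comparable. Summing over the columns of $G$ gives all the claims,
the second part of \eqref{eq:gram1} being the integral of the first.
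\end{proof}

Fix $S\succeq0$. For $0\leq j<n$ define
\begin{equation}
  k_j:=\min\{k\geq-1\mid \range(A^jQ)\subset\range(S)+\cC_k\}.
  \label{eq:kj}
\end{equation}
Since $k_j\leq\kappa-1$, condition \eqref{eq:rank} for $\Sigma_T=S$ says
that $k_j\leq j$ for all $j$. If $k_j\geq0$, minimality provides a unit
vector $\xi$ with
\begin{equation}
  S\xi=0,\qquad \xi\perp\cC_{k_j-1},\qquad Q(A\tp)^j\xi\neq0.
  \label{eq:xi}
\end{equation}
When $k_j>j$, the noise reaches $\xi\tp x$ through fewer integrations than
the input does. This is the obstruction.

\begin{lemma}
\label{lem:obstruction}
Suppose that $k:=k_j>j$, and let $\xi$ satisfy \eqref{eq:xi}. There is
$c>0$ such that, for every path and every $\sigma\in(0,T]$,
\begin{equation}
  c\,\sigma^{2j+1}\leq\xi\tp\Sigma(T)\xi
  +\sigma^{2k}\max_{[T-\sigma,T]}\|\Sigma\|.
  \label{eq:obstruction}
\end{equation}
Moreover, $\mathbb P(\xi\tp x(T)=0)=0$ in \eqref{eq:sde} for every
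progressively measurable $u$ with $\int_0^T|u|\,dt<\infty$ almost surely.
\end{lemma}

\begin{proof}
Set
\[
  v(s):=\sum_{i<k}\frac{s^i}{i!}(A\tp)^i\xi,\qquad
  h:=\frac{(A\tp)^k\xi}{(k-1)!},
\]
and $\gamma:=Q^{1/2}v$. Then $B\tp v=0$ and $v'=A\tp v-s^{k-1}h$. Hence
$\phi(s):=v(s)\tp\Sigma(T-s)v(s)\geq0$ satisfies an equation free of $U$:
\[
  \phi'=-2s^{k-1}h\tp\Sigma v-|\gamma|^2.
\]
Let $M^2$ be the maximum of $h\tp\Sigma h$ on $[T-\sigma,T]$. The
Cauchy--Schwarz inequality gives
$\phi'+|\gamma|^2\leq2Ms^{k-1}\sqrt\phi$ on $(0,\sigma)$. Differentiating
$\sqrt{\phi+\delta}$ and letting $\delta\downarrow0$, we get
$\sqrt{\phi(s)}\leq\sqrt{\phi(0)}+Ms^k/k$. Inserting this bound and
integrating,
\[
  \phi(\sigma)+\int_0^\sigma|\gamma|^2ds
  \leq\bigl(\sqrt{\phi(0)}+M\sigma^k/k\bigr)^2.
\]
The polynomial $\gamma$ has degree less than $k$, and its coefficient of
$s^j$ is nonzero. By scaling and the equivalence of norms on such
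polynomials, the integral is at least $c\,\sigma^{2j+1}$. This proves
\eqref{eq:obstruction}.

For the second claim, choose $\delta\in(0,T)$ with
$|\gamma(s)|\geq cs^{k-1}$ on $(0,\delta]$. With $s=T-t$, the process
$\zeta(t):=v(s)\tp x(t)$ satisfies, on $[T-\delta,T)$,
\[
  d\zeta=\gamma(s)\tp(\psi\,dt+dw),\qquad
  \psi:=\frac{s^{k-1}h\tp x}{|\gamma(s)|^2}\,\gamma(s).
\]
Since $x$ is continuous on $[0,T]$, $\sup|\psi|$ is finite almost surely.
Let $\psi_N:=\psi\,1_{\{|\psi|\leq N\}}$. By Girsanov's theorem, there is an
equivalent measure under which
$\int_{T-\delta}^T\gamma\tp(\psi_N\,dt+dw)$ is a nondegenerate Gaussian
variable independent of $\zeta(T-\delta)$. Thus the event
$\{\zeta(T)=0,\ \sup|\psi|\leq N\}$ is null. Let $N\to\infty$, and note that
$\zeta(T)=\xi\tp x(T)$.
\end{proof}

The next estimate, combined with \eqref{eq:constant}, shows that there is no
other local obstruction.

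\begin{lemma}
\label{lem:dominate}
There are $C_0>0$ and $0<\sigma_0\leq\min\{1,T\}$ such that, for all
$\epsilon\geq0$ and $\sigma\in(0,\sigma_0]$,
\[
  \Gamma(\sigma)\preceq S+\epsilon I+m_\epsilon(\sigma)W(\sigma),
\]
where
\begin{equation}
  m_\epsilon(\sigma):=C_0\sum_{j<n:\ C_0\sigma^{2j+1}>\epsilon}
  \sigma^{2(j-k_j)}.
  \label{eq:m}
\end{equation}
\end{lemma}

\begin{proof}
Put $Q_j:=C_1A^jQ(A^j)\tp$, so that
$\Gamma(\sigma)\preceq\sum_{j<n}\sigma^{2j+1}Q_j$ by \eqref{eq:gram3}. By
\eqref{eq:kj}, $Q_j$ is bounded by a multiple of
$S+\sum_{k=0}^{k_j}A^kB(A^kB)\tp$. Using \eqref{eq:gram3} for $W$, we find
$C_0\geq n\max_j\|Q_j\|$ such that, for $\sigma\leq\min\{1,T\}$,
\[
  \sigma^{2j+1}Q_j\preceq C_0\sigma S+C_0\sigma^{2(j-k_j)}W(\sigma).
\]
Apply this bound to the indices that occur in \eqref{eq:m}. Each of the
other terms is at most $\epsilon I/n$. It remains to take
$\sigma_0\leq1/(nC_0)$.
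\end{proof}

\section{The canonical polynomial construction}

The following lemma is a form of the Schur complement step of
\cite{Addendum} in which only constant multiples of fixed functions are
added. This is what keeps the degree bounded.

\begin{lemma}
\label{lem:schur}
Let $M,N_1,\ldots,N_n$ be continuous symmetric $n\times n$ matrix functions
on $[0,T]$, and let $f\geq0$ be continuous. Suppose that the leading
$l\times l$ block of $N_l$ is $\operatorname{diag}(0,\ldots,0,f)$. Suppose
also that $M\succ0$ and $N_1=\cdots=N_n=0$ at every zero of $f$. Then
$M+\sum_l\gamma_lN_l\succ0$ on $[0,T]$ for suitable constants $\gamma_l>0$.
\end{lemma}

\begin{proof}
Assume that the leading block of size $l-1$ of $M+\sum_{i<l}\gamma_iN_i$ is
positive definite on $[0,T]$; for $l=1$ this is vacuous. Its Schur
complement $d$ in the leading block of size $l$ is continuous, and positive
at the zeros of $f$. By compactness, $d+\gamma_lf>0$ on $[0,T]$ for large
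$\gamma_l$. Adding $\gamma_lN_l$ then makes the leading block of size $l$
positive definite.
\end{proof}

In the rest of this section $(A,B)$ is \emph{canonical}. That is, the
standard basis is labeled $\mathbf e_{a,i}$, with $1\leq a\leq m$ and
$0\leq i<\kappa_a$, and
\[
  A\mathbf e_{a,i}=\mathbf e_{a,i+1},\qquad
  B=[\mathbf e_{1,0},\ldots,\mathbf e_{m,0}],
\]
where $\mathbf e_{a,\kappa_a}:=0$. Then $\kappa=\max_a\kappa_a$. We order
the basis chain by chain, with $i$ \emph{decreasing} along each chain. The
entry of $\Sigma$ in row $(a,i)$ and column $(a',j)$ is written
$\Sigma^{aa'}_{ij}$, and its \emph{weight} is $i+j$.

Given a smooth symmetric $\Sigma$, let
$R:=\dot\Sigma-A\Sigma-\Sigma A\tp-Q$. Equation \eqref{eq:lyap} forces
$(I-BB\tp)R(I-BB\tp)=0$, that is,
\begin{equation}
  \dot\Sigma^{aa'}_{ij}
  =\Sigma^{aa'}_{i-1,j}+\Sigma^{aa'}_{i,j-1}+Q^{aa'}_{ij},
  \qquad i,j\geq1.
  \label{eq:canon}
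\end{equation}
Conversely, if \eqref{eq:canon} holds, then so does \eqref{eq:lyap} with
\begin{equation}
  U=(I-\tfrac12BB\tp)RB.
  \label{eq:U}
\end{equation}
Call \emph{free} the diagonal entries $\Sigma^{aa}_{ii}$ and, for $a<a'$,
the entries $\Sigma^{aa'}_{ij}$ with $j=0$ or $i=\kappa_a-1$. They play the
role of a flat output in the sense of \cite{Fliess}.

\begin{lemma}
\label{lem:free}
Any smooth choice of the free entries extends uniquely to a symmetric
solution of \eqref{eq:canon}. If they are polynomials of degree at most $d$,
so is $\Sigma$. When $Q=0$, the following hold.
\begin{enumerate}
\item[(i)] An entry of weight $w$ is a fixed linear combination of
derivatives $f^{(w'-w)}$ of free entries $f$ of weights $w'$, with
$0\leq w'-w\leq\kappa-1$.
\item[(ii)] If the only nonzero free entry is the $l$th diagonal entry $f$,
then the leading $l\times l$ block of $\Sigma$ is
$\operatorname{diag}(0,\ldots,0,f)$.
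\end{enumerate}
\end{lemma}

\begin{proof}
The blocks $(a,a')$ with $a\leq a'$ are decoupled, so we omit the
superscripts. If $a<a'$, row $\kappa_a-1$ and column $0$ are free, and
\eqref{eq:canon} determines the rest of row $i-1$ from row $i$:
\[
  \Sigma_{i-1,j}=\dot\Sigma_{ij}-\Sigma_{i,j-1}-Q_{ij},\qquad j\geq1.
\]
If $a=a'$, only entries and equations with $j\geq i$ matter. Use the same
formula for $j>i$, and $2\Sigma_{i-1,i}=\dot\Sigma_{ii}-Q_{ii}$ for $j=i$.
Every equation is used exactly once, which gives existence, uniqueness and
the degree bound.

There are at most $\kappa-1$ steps, and each differentiation lowers the
weight by one. This gives (i). If the only nonzero free entry is
$\Sigma^{aa}_{kk}$, then every other nonzero entry is some
$\Sigma^{aa}_{ij}$ with $\min\{i,j\}<k$. One of its indices comes after
$(a,k)$ in our ordering, which gives (ii).
\end{proof}

From now on $p(t):=t(T-t)$. We denote germs at $0$ and $T$ by
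$(\Sigma^-,U^-)$ and $(\Sigma^+,U^+)$. An estimate $O(p^k)$ that involves a
germ refers to its own endpoint.

\begin{proposition}
\label{prop:canonical}
Let $(A,B)$ be canonical, let $r\geq-1$ be an integer, and let
$(\Sigma^\pm,U^\pm)$ be germs.
\begin{enumerate}
\item[(i)] There is a strict polynomial path of degree at most $4\kappa+2r$
with $\Sigma-\Sigma^\pm=O(p^{r+2})$. If each row $(a,i)$ of $U^\pm$ is
$O(p^{i+r+1})$, this path satisfies $\tr(U\tp\Sigma^{-1}U)\leq Cp^r$ on
$(0,T)$.
\item[(ii)] If $\Sigma^-(0),\Sigma^+(T)\succ0$, there is a strict polynomial
path of degree at most $2(\kappa+r+1)$ with
$\Sigma-\Sigma^\pm=O(p^{r+2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts $U$ is given by \eqref{eq:U}, so its degree does not exceed
that of $\Sigma$.

(i) Put $\nu:=r+2$, and let $D$ be the diagonal matrix with entry
$p^{i+\nu/2}$ in position $(a,i)$. For each free entry of weight $w$, take
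the Hermite polynomial of degree less than $2(w+\nu)$ that agrees with the
corresponding entries of both germs up to $O(p^{w+\nu})$. Let $H$ be the
resulting solution of \eqref{eq:canon}. Since $w\leq2\kappa-2$, its degree
is less than $4\kappa+2r$.

By Lemma~\ref{lem:free}(i), every entry of weight $w$ of $H-\Sigma^\pm$ is
$O(p^{w+\nu})$. So $D^{-1}(H-\Sigma^\pm)D^{-1}$ is bounded near the
endpoint. As $\Sigma^\pm\succeq0$, and $D^{-1}HD^{-1}$ is continuous on
$(0,T)$, there is $\mu_0\geq0$ with
\begin{equation}
  H\succeq-\mu_0D^2\quad\text{on }[0,T].
  \label{eq:H}
\end{equation}

Next let $P_l$ be the homogeneous solution whose only nonzero free entry is
$p^{2k+\nu}$, placed in the $l$th diagonal position $(a,k)$. Its degree is
at most $4\kappa+2r$. Its entries of weight $w\leq2k$ are multiples of
$(p^{2k+\nu})^{(2k-w)}$, and the others vanish. Thus every entry of weight
$w$ is divisible by $p^{w+\nu}$, and $N_l:=D^{-1}P_lD^{-1}$ is a polynomial
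matrix. By Lemma~\ref{lem:free}(ii), Lemma~\ref{lem:schur} applies with
$M=0$ and $f=1$. After scaling, it yields a combination $P$ of the $P_l$,
independent of the germs, with $P\succeq D^2$. Set
\begin{equation}
  \Sigma:=H+(\mu_0+1)P\succeq D^2.
  \label{eq:glue}
\end{equation}
This is a strict path, and the entries of weight $w$ of
$E^\pm:=\Sigma-\Sigma^\pm$ are $O(p^{w+\nu})$.

Under the additional hypothesis, the entries of weight $w$ of
\[
  R=B(U^\pm)\tp+U^\pm B\tp+\dot E^\pm-AE^\pm-E^\pm A\tp
\]
are $O(p^{w+r+1})$. By \eqref{eq:U}, row $(a,i)$ of $U$ is $O(p^{i+r+1})$.
Hence $\tr(U\tp\Sigma^{-1}U)\leq\|D^{-1}U\|_F^2\leq Cp^r$.

(ii) Put $f:=p^{\kappa+r+1}$. Interpolate every free entry of the germs up
to $O(f)$ by a polynomial of degree less than $2(\kappa+r+1)$, and let $M$
be the resulting solution of \eqref{eq:canon}. Let $N_l$ be the homogeneous
solution whose only nonzero free entry is $f$, in the $l$th diagonal
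position. At most $\kappa-1$ derivatives occur in Lemma~\ref{lem:free}(i),
so $M-\Sigma^\pm$ and $N_l$ are $O(p^{r+2})$. In particular $M\succ0$ and
$N_l=0$ at both endpoints. Lemma~\ref{lem:schur} gives
$\Sigma=M+\sum_l\gamma_lN_l$.
\end{proof}

\section{Reduction to a general controllable pair}

By Brunovsk\'y's theorem \cite{Brunovsky}, there are a canonical pair
$(A_c,B_c)$ with the same index $\kappa$, an invertible $\Theta$, a matrix
$K$, and a matrix $L$ with a right inverse $L^\dagger$, such that
\[
  \Theta(A+BK)\Theta^{-1}=A_c,\qquad \Theta B=B_cL.
\]
A solution of \eqref{eq:lyap} gives the solution
\[
  \Sigma_c=\Theta\Sigma\Theta\tp,\qquad
  U_c=\Theta(U-\Sigma K\tp)L\tp
\]
for $(A_c,B_c,\Theta Q\Theta\tp)$. Conversely, a canonical solution lifts to
\begin{equation}
  \Sigma=\Theta^{-1}\Sigma_c(\Theta^{-1})\tp,\quad
  U=\Sigma K\tp+\Theta^{-1}U_c(L^\dagger)\tp.
  \label{eq:lift}
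\end{equation}
These maps preserve germs and strictness, and do not raise degrees. Along a
lifted strict path,
\begin{equation}
  \tr(U\tp\Sigma^{-1}U)\leq C+C\tr(U_c\tp\Sigma_c^{-1}U_c).
  \label{eq:lift-energy}
\end{equation}

\begin{theorem}
\label{thm:poly}
Let $(A,B)$ be controllable and $Q,\Sigma_0,\Sigma_T\succeq0$. Prescribe
$U^{(j)}(0)$ and $U^{(j)}(T)$ for $0\leq j\leq r$, where $r=-1$ means that
nothing is prescribed.
\begin{enumerate}
\item[(i)] If the data at each endpoint are those of some germ, then a
strict polynomial path of degree at most $4\kappa+2r$ meets all the data.
\item[(ii)] If $\Sigma_0,\Sigma_T\succ0$, then for arbitrary jets a strict
polynomial path of degree at most $2(\kappa+r+1)$ meets all the data.
\end{enumerate}
For every controllable pair, there are data with $Q=0$ for which the degree
in (i) cannot be lowered. For every controllable pair, every $Q$ and every
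$r\geq0$, there are data for which the degree in (ii) cannot be lowered.
\end{theorem}

The hypothesis in (i) is clearly necessary for any smooth path to exist.

\begin{proof}
In case (ii) germs always exist: take for $U^\pm$ polynomials with the given
jets, and solve \eqref{eq:lyap} for a short time from each endpoint. In both
cases, Proposition~\ref{prop:canonical} and \eqref{eq:lift} give a strict
path of the stated degree with $\Sigma-\Sigma^\pm=O(p^{r+2})$. Write
$\mathcal BU:=BU\tp+UB\tp$. By \eqref{eq:lyap},
$\mathcal B(U-U^\pm)=O(p^{r+1})$. So the endpoint derivatives of $U-U^\pm$
up to order $r$ lie in $\ker\mathcal B$. If $r\geq0$, subtract from $U$
their Hermite interpolant. It takes values in $\ker\mathcal B$ and has
degree at most $2r+1$, so the jets are corrected and $\Sigma$ is unchanged.

For the sharpness of (i), let $Q$ and all the data be zero. A strict
polynomial path with these data has $\Sigma=O(p^{r+2})$. In canonical
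coordinates, let $y_i:=\Sigma^{aa}_{ii}$ along a chain of length $\kappa$.
These polynomials are nonzero. By \eqref{eq:canon},
$\dot y_i=2\Sigma^{aa}_{i-1,i}$ for $i\geq1$, so
$\dot y_i^2\leq4y_iy_{i-1}$. If $y_i$ vanishes to order $o_i\geq r+2$ at an
endpoint, it follows that $2(o_i-1)\geq o_i+o_{i-1}$. Therefore
$o_{\kappa-1}\geq2\kappa+r$ at both endpoints, and
$\deg y_{\kappa-1}\geq4\kappa+2r$.

For the sharpness of (ii), take $0\neq\xi\perp\cC_{\kappa-2}$, so that
$\beta:=B\tp(A\tp)^{\kappa-1}\xi\neq0$. With $\mathcal LX:=AX+XA\tp$,
\[
  \xi\tp(\mathcal L^l\mathcal BU)\xi=
  \begin{cases}
    0,& l<\kappa-1,\\
    2\xi\tp U\beta,& l=\kappa-1.
  \end{cases}
\]
Differentiating \eqref{eq:lyap}, we see that the data determine the
derivatives of $y:=\xi\tp\Sigma\xi$ up to order $\kappa+r$ at both
endpoints. Among these, $U^{(r)}(0)$ affects only $y^{(\kappa+r)}(0)$,
through the term $2\xi\tp U^{(r)}(0)\beta$. If $\deg y<2(\kappa+r+1)$, then
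$y$ is the Hermite interpolant of these values. Varying $U^{(r)}(0)$ adds to
the interpolant an arbitrary multiple of $t^{\kappa+r}(T-t)^{\kappa+r+1}$.
For a suitable choice $y(T/2)<0$, which is impossible on a path.
\end{proof}

Without prescribed jets, the existence of germs is decided by
\eqref{eq:rank}.

\begin{theorem}
\label{thm:rank}
Let $(A,B)$ be controllable and $Q,\Sigma_0,\Sigma_T\succeq0$. The following
are equivalent.
\begin{enumerate}
\item[(a)] Some path joins $\Sigma_0$ to $\Sigma_T$.
\item[(b)] Condition \eqref{eq:rank} holds.
\item[(c)] A strict polynomial path of degree at most $4\kappa-2$, with
$\tr(U\tp\Sigma^{-1}U)\leq C/p$ on $(0,T)$, joins $\Sigma_0$ to $\Sigma_T$.
\end{enumerate}
If $\Sigma_0\succ0$ and $x(0)\sim\mathcal N(0,\Sigma_0)$, they are also
equivalent to:
\begin{enumerate}
\item[(d)] Some progressively measurable, almost surely integrable input in
\eqref{eq:sde} gives $x(T)\sim\mathcal N(0,\Sigma_T)$.
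\end{enumerate}
If (b) fails, then $\mathbb P(x(T)\in\range(\Sigma_T))=0$ for every such
input and every initial law.
\end{theorem}

\begin{proof}
Take $S=\Sigma_T$ in \eqref{eq:kj}. If (b) fails, then $k_j\geq j+1$ for
some $j$. For a path ending at $\Sigma_T$, \eqref{eq:obstruction} would give
$\sigma^{2j+1}=O(\sigma^{2j+2})$, so (a) fails. Since
$\xi\perp\range(\Sigma_T)$, the second part of
Lemma~\ref{lem:obstruction} gives the last assertion, and (d) fails too.

Assume (b). Feedback does not change the spaces $\cC_k$, and
$(A+BK)^j-A^j$ has range in $\cC_{j-1}$. So (b) holds for the canonical
system, and by \eqref{eq:lift} and \eqref{eq:lift-energy} we may assume that
$(A,B)$ is canonical. The control $U^-=0$ gives a germ at $0$. As
$k_j\leq j$, we have $m_0\leq\mu:=nC_0$ on $(0,\sigma_0]$. By
Lemma~\ref{lem:dominate} and \eqref{eq:constant}, $U^+=-\mu B/2$ gives a
germ at $T$. The rows $(a,i)$ of $U^\pm$ vanish for $i\geq1$. Thus
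Proposition~\ref{prop:canonical}(i) with $r=-1$ gives (c), which implies
(a).

Finally, assume (c) and $\Sigma_0\succ0$. The gain $U\tp\Sigma^{-1}$ is
continuous on $[0,T)$, and the feedback gives
$x(t)\sim\mathcal N(0,\Sigma(t))$ there. Also
$\E\int_0^T|u|\,dt\leq\int_0^T(C/p)^{1/2}dt<\infty$. So $x$ extends
continuously to $T$, and (d) holds.
\end{proof}

\begin{remark}
Every $\Sigma_T\succeq0$ is reachable exactly when
$\range(Q)\subset\range(B)$; for necessity, take $\Sigma_T=0$ and $j=0$. For
the system $dx_1=x_2\,dt+dw_1$, $dx_2=u\,dt$, condition \eqref{eq:rank}
reads $(\Sigma_T)_{11}>0$. Thus the final velocity can be made any fixed
multiple of the final position, but the position cannot be pinned.
\end{remark}

\section{The cost of steering}

For $\Sigma\succeq0$ put
\[
  \cE(\Sigma,U):=\sup_{M\in\R^{n\times m}}
  \bigl\{2\tr(M\tp U)-\tr(M\tp\Sigma M)\bigr\},
\]
which equals $\tr(U\tp\Sigma^{-1}U)$ when $\Sigma\succ0$. From the
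definition, $\cE$ is subadditive, positively homogeneous and nonincreasing
in $\Sigma$. Moreover $\cE(Z,V)=\cE(\Sigma,U)$, and
\begin{equation}
  \cE(FF\tp,FN\tp)\leq\|N\|_F^2.
  \label{eq:factor}
\end{equation}
The \emph{energy} of a path is $\int_0^T\cE(\Sigma,U)\,dt$. Let
$J(\Sigma_0,\Sigma_T)\in[0,\infty]$ be its infimum over the paths from
$\Sigma_0$ to $\Sigma_T$.

Strict paths give the same infimum. Indeed,
Proposition~\ref{prop:canonical}(i) with $Q=0$, $r=0$ and zero germs,
together with \eqref{eq:lift-energy}, gives a strict homogeneous path of
finite energy from $0$ to $0$. A small multiple of it may be added to any
path. For $\Sigma_0\succ0$, $J$ is therefore the infimum of
$\E\int_0^T|u|^2dt$ studied in \cite{PartII}: an adapted input of finite
energy generates a path with $\cE(\Sigma,U)\leq\E|u|^2$, and feedback
realizes a strict path with equality.

We use the Bures--Wasserstein distance $d$ on the closed cone,
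\[
  d(X,Y)^2=\tr X+\tr Y-2\tr\bigl((X^{1/2}YX^{1/2})^{1/2}\bigr).
\]
It is a metric with the following descriptions \cite{Bhatia}. The number
$d(X,Y)^2$ is the minimum of $\E|x-y|^2$ over centered random vectors with
covariances $X,Y$. It is also the minimum of $\|F-G\|_F^2$ over square
matrices with $FF\tp=X$ and $GG\tp=Y$. If $X,Y\succ0$, it equals
$\tr((N-I)^2X)$, where $N\succ0$ solves $NXN=Y$. The next proof is a matrix
version of the familiar comparison of the Hellinger and Le Cam distances.

\begin{lemma}
\label{lem:subtract}
If $0\preceq2R\preceq X$ and $2R\preceq Y$, then
$d(X-R,Y-R)\leq2d(X,Y)$.
\end{lemma}

\begin{proof}
By continuity we may assume $X,Y\succ0$. Put $X_1=X-R$, $Y_1=Y-R$ and
$d_1=d(X_1,Y_1)$. Let $N\succ0$ solve $NX_1N=Y_1$, and set
$\Pi:=(N-I)(N+I)^{-1}$. Then
\begin{align*}
  \tr\Pi(Y-X)&=\tr\Pi(N^2-I)X_1=d_1^2,\\
  \tr\Pi^2(X+Y)&\leq2\tr\Pi^2(I+N^2)X_1\leq2d_1^2,
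\end{align*}
because $X+Y\preceq2(X_1+Y_1)$ and $I+N^2\preceq(I+N)^2$. For optimal
factors $F,G$ of $X,Y$, the second line gives
$\|\Pi(F+G)\|_F^2\leq4d_1^2$. The first then gives
\[
  d_1^2=\tr\bigl((G+F)\tp\Pi(G-F)\bigr)\leq2d_1\,d(X,Y).\qedhere
\]
\end{proof}

Let $\widehat\Sigma:=e^{TA}\Sigma_0e^{TA\tp}+\Gamma(T)$ be the terminal
covariance without control. With $\Omega:=W(T)^{-1/2}$, define
\begin{align*}
  \Delta&:=d(\Omega\widehat\Sigma\Omega,\Omega\Sigma_T\Omega)^2,\\
  \lambda(\sigma)&:=\min\{\lambda\geq0\mid
     \Gamma(\sigma)\preceq2\Sigma_T+\lambda W(\sigma)\},\\
  \Lambda&:=\int_0^T\lambda(\sigma)\,\frac{d\sigma}{\sigma}.
\end{align*}
Here $\lambda(\sigma)$ is the positive part of the largest eigenvalue of
$W(\sigma)^{-1}(\Gamma(\sigma)-2\Sigma_T)$. The term $\Delta$ is the
transport cost of \cite{CGPTransport}, which a controller would pay if it
knew the noise in advance. The term $\Lambda$ accounts for noise that must
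be removed in the short time left after it enters. The inequality defining
$\lambda$ is a quantitative counterpart of the discrete-time reachability
inequalities in \cite{LiuTsiotras}.

\begin{theorem}
\label{thm:energy}
There is a constant $C$, depending only on $n$ and $\omega$, such that for
every controllable $(A,B)$ and all $Q,\Sigma_0,\Sigma_T\succeq0$,
\[
  C^{-1}(\Delta+\Lambda)\leq J(\Sigma_0,\Sigma_T)\leq C(\Delta+\Lambda),
\]
infinite values being allowed.
\end{theorem}

\begin{proof}
A change of state coordinates leaves $J,\Delta,\Lambda$ and the spectrum of
$A$ unchanged, so assume $W(T)=I$. All constants in this proof depend only
on $n$ and $\omega$.

\emph{Lower bound.} Take a strict path of finite energy $E$. We bound
$\Delta$ by the coupling used in \cite{Lehec} for Talagrand's inequality.
Let $0<\sigma<\tau<T$. Start \eqref{eq:sde} at time $T-\tau$ from
$\mathcal N(0,\Sigma(T-\tau))$. Run it to time $T-\sigma$ twice, with the
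same initial state and noise, once with the feedback $u$ of the path and
once without input. After multiplication by $e^{\sigma A}$, the final states
have covariances $Z(\sigma)$ and $Z(\tau)+\Gamma(\tau)-\Gamma(\sigma)$. They
differ by $\int_\sigma^\tau b(s)u(T-s)\,ds$, whose mean square is at most
$E$ because $W(T)=I$. Letting $\sigma\downarrow0$ and $\tau\uparrow T$ gives
$\Delta\leq E$.

To bound $\Lambda$, put $L:=V\tp Z^{-1}$. For $0<\sigma\leq s<T$, let
$y_s(\sigma)$ solve $y_s'=bLy_s$ with $y_s(s)=g(s)$. Equation \eqref{eq:Z}
reads $Z'=bLZ+Z(bL)\tp-gg\tp$. Apply variation of constants from $\tau$ down
to $\sigma$, discard the nonnegative term containing $Z(\tau)$, and let
$\tau\uparrow T$. This gives
\begin{equation}
  \int_\sigma^Ty_s(\sigma)y_s(\sigma)\tp ds\preceq Z(\sigma).
  \label{eq:ys}
\end{equation}
Let $\eta(s):=\int_0^s\|L(\sigma)y_s(\sigma)\|_F^2\,d\sigma$. By Tonelli's
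theorem and \eqref{eq:ys},
\[
  \int_0^T\eta\,ds\leq\int_0^T\tr(LZL\tp)\,d\sigma=E.
\]
For $0<\delta<s$ we have $g(s)=y_s(\delta)+\int_\delta^sbLy_s\,d\sigma$. The
Cauchy--Schwarz inequality yields
\[
  g(s)g(s)\tp\preceq2y_s(\delta)y_s(\delta)\tp+2\eta(s)W(s).
\]
Integrate over $s\in(\delta,\sigma)$, use \eqref{eq:ys} at $\delta$, and let
$\delta\downarrow0$. By \eqref{eq:gram1},
\[
  \Gamma(\sigma)\preceq2\Sigma_T
  +\Bigl(\frac{2C_1}{\sigma}\int_0^\sigma s\eta(s)\,ds\Bigr)W(\sigma).
\]
Consequently
\[
  \Lambda\leq2C_1\int_0^Ts\eta(s)\int_s^T\frac{d\sigma}{\sigma^2}\,ds
  \leq2C_1E.
\]

\emph{Upper bound.} Assume $\Lambda<\infty$, and smooth $\lambda$ by setting
\[
  \ell(\sigma):=\int_0^T\min\Bigl\{\frac s\sigma,\frac\sigma s\Bigr\}
  \lambda(s)\,\frac{ds}{s}.
\]
Then $\ell\leq\Lambda$, $\int_0^\infty\ell(\sigma)\,d\sigma/\sigma=2\Lambda$,
and $\ell(s)\geq\ell(\sigma)/2$ for $s\in[\sigma/2,\sigma]$. Put $q:=8C_1$
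and $\tau:=T/(2q)$. For $0<\sigma\leq\tau$ and $s\in[q\sigma,2q\sigma]$,
\eqref{eq:gram1} gives
\begin{equation}
  \Gamma(2\sigma)\preceq\tfrac14\Gamma(s)
  \preceq\tfrac12\Sigma_T+\tfrac14\lambda(s)W(s).
  \label{eq:quarter}
\end{equation}
On this range $W(s)\preceq C_{1/(2q)}W(\sigma)$ by \eqref{eq:gram2}, and
$\int_{q\sigma}^{2q\sigma}\lambda(s)\,ds/s\leq2q\ell(\sigma)$. Averaging
\eqref{eq:quarter} with respect to $ds/s$, we find $C_*>0$ with
\[
  \Gamma(2\sigma)\preceq\tfrac12\Sigma_T+C_*\ell(\sigma)W(\sigma).
\]
Let $\mu:=4C_*C_{1/2}$ and $H(\sigma):=\mu\int_0^\sigma\ell\,bb\tp ds$.
Restricting this integral to $[\sigma/2,\sigma]$ and using
\eqref{eq:gram2}, we obtain, for $0<\sigma\leq\tau$,
\begin{equation}
  H(\sigma)\succeq2C_*\ell(\sigma)W(\sigma),\quad
  2\Gamma(2\sigma)\preceq\Sigma_T+H(\sigma).
  \label{eq:layer}
\end{equation}
We now construct a solution of \eqref{eq:Z} on three intervals.

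On $[0,\tau]$ take $V=\mu\ell b/2$ and $Z=\Sigma_T+H-\Gamma$. By
\eqref{eq:layer}, $Z\succeq H/2\succeq C_*\ell W$. By \eqref{eq:gram1} and
$W\preceq I$,
\[
  \tr(b\tp b)\leq\tr(b\tp W^{-1}b)\leq nC_1/\sigma.
\]
Hence $\cE(Z,V)\leq C\ell/\sigma$. The energy of this piece is at most
$C\Lambda$, and likewise $\tr H(\tau)\leq C\Lambda$.

On $[2\tau,T]$ take $V=0$ and $Z=\widehat\Sigma-\Gamma\succeq0$. This piece
has zero energy and the required value at $T$.

For $[\tau,2\tau]$ put $X:=\Sigma_T+H(\tau)$ and $R:=\Gamma(2\tau)$. Then
$2R\preceq X$ by \eqref{eq:layer}, and $2R\preceq\widehat\Sigma$ by
\eqref{eq:quarter} with $s=T$. Adding an independent vector of covariance
$H(\tau)$ shows that $d(X,\Sigma_T)^2\leq\tr H(\tau)$. By
Lemma~\ref{lem:subtract} and the triangle inequality, there are factors
$F_1F_1\tp=X-R$ and $F_2F_2\tp=\widehat\Sigma-R$ with
\[
  \|F_2-F_1\|_F^2\leq4d(X,\widehat\Sigma)^2\leq C(\Delta+\Lambda).
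\]
Let $\widetilde W:=W(2\tau)-W(\tau)$, so that
$\widetilde W^{-1}\preceq C_{1/(2q)}I$ by \eqref{eq:gram2}. Set
\begin{gather*}
  N:=b\tp\widetilde W^{-1}(F_2-F_1),\quad
  F(\sigma):=F_1+\int_\tau^\sigma bN\,ds,\\
  Z:=FF\tp+R-\Gamma,\qquad V:=FN\tp.
\end{gather*}
This solves the equation in \eqref{eq:Z}, and it joins the other two pieces
because $F(2\tau)=F_2$. Since $Z\succeq FF\tp$, \eqref{eq:factor} bounds its
energy by
\[
  \tr\bigl((F_2-F_1)\tp\widetilde W^{-1}(F_2-F_1)\bigr)
  \leq C(\Delta+\Lambda).\qedhere
\]
\end{proof}

It remains to let the target approach the boundary. We write $f\asymp h$ if
$f/h$ stays between two positive constants, and $\|U\|_\infty$ for the
essential supremum of $\|U\|$ on $[0,T]$.

\begin{theorem}
\label{thm:rate}
Fix a controllable pair, $T>0$, and $Q,\Sigma_0,S\succeq0$. With $k_j$ as in
\eqref{eq:kj}, let
\[
  \alpha:=\max_{0\leq j<n}\frac{2(k_j-j)}{2j+1}.
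\]
As $\epsilon\downarrow0$, $J(\Sigma_0,S+\epsilon I)$ stays bounded if
$\alpha<0$, and
\[
  J(\Sigma_0,S+\epsilon I)\asymp
  \begin{cases}
    \log(1/\epsilon),&\alpha=0,\\
    \epsilon^{-\alpha},&\alpha>0.
  \end{cases}
\]
If $\alpha>0$, that is, if $S$ is unreachable, then the infimum of
$\|U\|_\infty$ over the paths from $\Sigma_0$ to $S+\epsilon I$ is also
$\asymp\epsilon^{-\alpha}$. This order of $\|U\|_\infty$ is attained by
strict polynomial paths of degree at most $4\kappa-2$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:energy} with $\Sigma_T=S+\epsilon I$. The term
$\Delta$ stays bounded, and so does $\lambda$ on $[\sigma_0,T]$. On
$(0,\sigma_0]$, Lemma~\ref{lem:dominate} gives $\lambda\leq m_\epsilon$. For
small $\epsilon$, the $j$th term of \eqref{eq:m} contributes to $\Lambda$ at
most
\[
  C_0\int_{(\epsilon/C_0)^{1/(2j+1)}}^1\sigma^{2(j-k_j)-1}d\sigma.
\]
This proves the three upper bounds for $J$.

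Let $\alpha\geq0$, let $j$ attain the maximum, and take $k=k_j$ and $\xi$ as
in \eqref{eq:xi}. By \eqref{eq:gram3},
\[
  \xi\tp\Gamma(\sigma)\xi\geq c\,\sigma^{2j+1},\qquad
  \xi\tp W(\sigma)\xi\leq C\sigma^{2k+1}.
\]
Put $\sigma_\epsilon:=(M\epsilon)^{1/(2j+1)}$, with $M$ large and fixed.
Since $\xi\tp\Sigma_T\xi=\epsilon$, we get
$\lambda(\sigma)\geq c\,\sigma^{2(j-k)}$ on $[\sigma_\epsilon,T]$.
Integration gives the lower bounds for $J$.

Now let $\alpha>0$, so that $k>j$. By \eqref{eq:Z},
$\|\Sigma\|\leq C(1+\sigma_\epsilon\|U\|_\infty)$ on
$[T-\sigma_\epsilon,T]$. For $M$ large, \eqref{eq:obstruction} gives
\[
  1+\sigma_\epsilon\|U\|_\infty\geq c\,\sigma_\epsilon^{2j+1-2k}.
\]
The right side tends to infinity. Hence
$\|U\|_\infty\geq c\,\sigma_\epsilon^{2(j-k)}\geq c\,\epsilon^{-\alpha}$ for
small $\epsilon$.

Conversely, $\mu:=\sup_{(0,\sigma_0]}m_\epsilon=O(\epsilon^{-\alpha})$. By
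Lemma~\ref{lem:dominate} and \eqref{eq:constant}, the controls $U^-=0$ and
$U^+=-\mu B/2$ give germs on intervals of the fixed length $\sigma_0$. These
germs, and their derivatives up to any fixed order, are
$O(\epsilon^{-\alpha})$. Pass to canonical coordinates and use the
construction of Proposition~\ref{prop:canonical}(i) with $r=-1$. The
coefficients of $H$ are $O(\epsilon^{-\alpha})$. By Taylor's theorem,
\eqref{eq:H} holds with $\mu_0=O(\epsilon^{-\alpha})$. As $P$ does not
depend on $\epsilon$, equations \eqref{eq:glue}, \eqref{eq:U} and
\eqref{eq:lift} give $\|U\|_\infty=O(\epsilon^{-\alpha})$.
\end{proof}

\begin{remark}
The exponent need not be an integer. Consider $dx_1=x_2\,dt$,
$dx_2=x_3\,dt+dw_2$, $dx_3=u\,dt$, with $S=\operatorname{diag}(0,1,1)$. Then
$k_0=k_2=-1$ and $k_1=2$. Reaching $S+\epsilon I$, where $x_1(T)$ has
variance $\epsilon$, requires energy of order $\epsilon^{-2/3}$.
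\end{remark}

\section{Conclusion}

For controllable time-invariant systems, the steering theorem of
\cite{PartII,Addendum} extends to the closed cone exactly as far as the rank
condition \eqref{eq:rank} permits. Polynomial paths suffice, with a
worst-case degree determined by the controllability index and the order of
the jets. The least energy is comparable to $\Delta+\Lambda$. At a singular
endpoint, Theorem~\ref{thm:poly} reduces the feasibility of prescribed jets
to a finite-dimensional convex problem. We have not obtained a closed-form
test for such jets.

\end{document}
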